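# A Short Proof of the Uniform Martingale Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rakhlin, Sridharan and Tewari characterized the bounded function classes that obey a uniform martingale law of large numbers, both through the sequential fat-shattering dimension and through sequential Rademacher complexity. We give a short, self-contained proof of their theorem. The difficult implication follows from one induction on the sample size, which bounds the expected supremum of a product of affine factors. The induction runs on the original process, with no reduction to tree processes, no covers, no discretization and no martingale concentration inequality. It also sharpens the original tail bound, giving a prefactor that does not depend on the sample size.

## 1 Introduction

Let $\mathcal Z$ be a separable metric space and let $\mathcal F$ be a nonempty class of measurable functions from $\mathcal Z$ to $[-1,1]$. For i.i.d. observations, the law of large numbers holds uniformly over $\mathcal F$ and over all distributions exactly when the fat-shattering dimension of $\mathcal F$ is finite at every scale [15, 2].

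This paper concerns the counterpart of that result for dependent data. Given $\mathcal Z$-valued random variables $(Z_t)_{t\ge1}$ adapted to a filtration $(\mathcal A_t)_{t\ge0}$, write

$$D_t(f)=\mathbb E[f(Z_t)\mid\mathcal A_{t-1}]-f(Z_t),\qquad \mathbb M_n(f)=\frac1n\sum_{t=1}^nD_t(f).$$

For each $f$, the variables $D_t(f)$ are martingale differences with $|D_t(f)|\le2$.

**Definition 1** ([11]). The class $\mathcal F$ satisfies *Sequential Uniform Convergence* if, for every $\delta>0$,

$$\lim_{n'\to\infty}\ \sup_{\mathbb P}\ \mathbb P\Big(\sup_{n\ge n'}\sup_{f\in\mathcal F}|\mathbb M_n(f)|>\delta\Big)=0,\tag{1}$$

where $\sup_{\mathbb P}$ ranges over all adapted processes.

This asks for more than the i.i.d. property does. For example, indicators of half-lines obey the classical uniform law but violate (1).

Two conventions give meaning to the suprema when $\mathcal F$ is uncountable. Both are used in [11], in Section 7 and in the proof of Lemma 18, respectively.

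First, $\mathcal F$ is *image admissible Suslin*: $\mathcal F=\{f_y:y\in\mathcal Y\}$ for a standard Borel space $\mathcal Y$, with $(y,z)\mapsto f_y(z)$ jointly measurable. Every countable class qualifies.

Second, conditioning is *regular*. That is, $\mathcal A_t=\sigma(\xi_0,\dots,\xi_t)$, where each $\xi_t$ lies in an arbitrary measurable space and is drawn from a transition kernel given its predecessors. The variable $Z_t$ is a measurable function of $\xi_0,\dots,\xi_t$, and conditional expectations are integrals against the kernels. Lemma 5 shows that this convention can be dropped if $\mathcal Z$ is Polish or $\mathcal F$ is countable.

## 2 Summary of the Results

We give a new proof of the following theorem. The two complexity measures in it are defined in Section 4.

**Theorem 1** (Rakhlin, Sridharan and Tewari [11]). *For a class $\mathcal F\subseteq[-1,1]^{\mathcal Z}$, the following are equivalent.*

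1. *$\mathcal F$ satisfies Sequential Uniform Convergence.*
2. *$\mathrm{fat}_\alpha(\mathcal F)<\infty$ for every $\alpha>0$.*
3. *$\mathfrak R_n(\mathcal F)\to0$ as $n\to\infty$.*

Nearly all of the difficulty lies in $2\Rightarrow1$, which we obtain from three statements:

- At any point, the functions lying above a suitable level have smaller dimension than $\mathcal F$, and so do those lying below a second level that is at most $\alpha$ lower (Lemma 2). This fact is standard.
- The expectation of $\sup_f\prod_{t\le n}(1+\lambda D_t(f))$ is bounded by a direct induction on $n$ (Theorem 3). This is the new step.
- Markov's inequality turns the product bound into a tail bound (Lemma 4).

For $0<\delta\le2$, the result is

$$\mathbb P\Big(\sup_{f\in\mathcal F}|\mathbb M_n(f)|>\delta\Big)\le 2\Big(\frac{16}{\delta}\Big)^{\mathrm{fat}_{\delta/4}(\mathcal F)}e^{-n\delta^2/64}.\tag{2}$$

The corresponding bound in the original proof is $8(16en/\delta)^{\mathrm{fat}_{\delta/8}(\mathcal F)}e^{-n\delta^2/128}$.

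Section 3 compares the argument with earlier ones. Sections 4 and 5 state its two ingredients, and Section 6 deduces Theorem 1. The remaining proofs are in the appendix.

## 3 Related Literature

The proofs of $2\Rightarrow1$ that we know have three stages. The process is first reduced to a Rademacher process on a tree by symmetrization with a tangent sequence. A small cover of the class is then constructed and counted. Finally, a martingale inequality is applied to the elements of the cover. In [11], these stages are Lemmas 18 and 10, then Theorem 5 and Corollary 6 (a Sauer–Shelah lemma for trees and a discretization), and then Lemma 11.

The most economical variant known to us builds the cover from online prediction strategies. Ben-David, Pál and Shalev-Shwartz [5] did this for binary classes by enumerating the mistakes of Littlestone's algorithm [8], and [10] treats real-valued classes. This changes the second stage and keeps the other two.

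Later work refines the covers in order to improve rates. Alon et al. [3] introduced fractional covers, whose size does not depend on $n$. Block, Dagan and Rakhlin [6] extended them to real-valued classes and derived deviation bounds free of $\log n$ factors. Shao and Tao [13] obtained ordinary covers of size independent of $n$. The removal of $n$ from the prefactor in (2) is therefore not a new phenomenon, although here it takes no extra work. We do not recover the chaining rates of [3, 6].

All of these constructions rest on a version of Lemma 2. Our proof keeps that lemma and replaces the three stages by one induction and Markov's inequality. No family of approximating objects is defined or counted.

The individual devices have precedents. Lemma 2 is the principle behind Littlestone's algorithm; real-valued forms appear in [10, 11, 6], and a two-sided form close to ours appears in [13]. The induction uses an independent copy of one observation, which is a single step of the ghost-sample argument of [15, 11]. Its recurrence has the Sauer–Shelah shape of [11, Theorem 5], and the recursive construction in [6] also gives small weight to subclasses of lower dimension. The product $\prod_t(1+\lambda D_t)$ is a gambler's capital, and Shafer and Vovk [12] use it, with the inequality $\log(1+x)\ge x-x^2$, to prove the strong law for a single bounded sequence. Its expected supremum is a Shtarkov sum [14]; see [9] for sequential versions. The two easy implications of Theorem 1 use the constructions of [11].

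## 4 Trees and Combinatorial Parameters

We recall the definitions from [11]. A *$\mathcal Z$-valued tree* $\mathbf z$ of depth $n$ is a sequence of maps $\mathbf z_t:\{\pm1\}^{t-1}\to\mathcal Z$, $1\le t\le n$. For a path $\epsilon\in\{\pm1\}^n$ we abbreviate $\mathbf z_t(\epsilon_1,\dots,\epsilon_{t-1})$ to $\mathbf z_t(\epsilon)$. The sign $+1$ leads to the right subtree.

**Definition 2.** With $\epsilon$ uniform on $\{\pm1\}^n$, the *sequential Rademacher complexity* is

$$\mathfrak R_n(\mathcal F)=\sup_{\mathbf z}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\epsilon_tf(\mathbf z_t(\epsilon)).$$

**Definition 3.** A class $\mathcal F$ *$\alpha$-shatters* a tree $\mathbf z$ of depth $d$ if there is a real-valued tree $\mathbf s$, the *witness*, such that every path $\epsilon$ admits some $f\in\mathcal F$ with

$$\epsilon_t\big(f(\mathbf z_t(\epsilon))-\mathbf s_t(\epsilon)\big)\ge\alpha/2\qquad(1\le t\le d).$$

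The *sequential fat-shattering dimension* $\mathrm{fat}_\alpha(\mathcal F)$ is the supremum of such depths. A nonempty class has dimension at least $0$, and we set $\mathrm{fat}_\alpha(\emptyset)=-1$.

Reflecting both trees and negating the witness shows that $\mathrm{fat}_\alpha(-\mathcal F)=\mathrm{fat}_\alpha(\mathcal F)$. The only other combinatorial fact we need comes from joining two shattered trees under a new root.

**Lemma 2.** *Suppose $\mathrm{fat}_\alpha(\mathcal F)=d<\infty$. For each $z\in\mathcal Z$ there are $u(z),\ell(z)\in[-1,1]$ with $u(z)-\ell(z)\le\alpha$ such that both*

$$\mathcal F^+(z)=\{f\in\mathcal F:f(z)>u(z)\}\quad\text{and}\quad\mathcal F^-(z)=\{f\in\mathcal F:f(z)<\ell(z)\}$$

*have dimension at most $d-1$ at scale $\alpha$.*

Since all values lie in $[-1,1]$, for every $f\in\mathcal F$ and $z,z'\in\mathcal Z$ we have

$$f(z')-f(z)\le u(z')-\ell(z)+2\cdot\mathbf 1\{f\in\mathcal F^+(z')\}+2\cdot\mathbf 1\{f\in\mathcal F^-(z)\}.\tag{3}$$

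## 5 A Product Inequality

For a single function, $\prod_{t\le n}(1+\lambda D_t(f))$ is a martingale with mean one. The next theorem bounds the cost of choosing $f$ in hindsight.

**Theorem 3.** *Suppose $\mathrm{fat}_\alpha(\mathcal F)=d<\infty$. Let $0<\gamma\le4$ and $0\le\lambda\le1/2$. For every adapted process and every $n\ge0$,*

$$\mathbb E\sup_{f\in\mathcal F}\prod_{t=1}^n\big(1+\lambda D_t(f)\big)\le\Big(\frac4\gamma\Big)^d\big(1+\lambda(\alpha+\gamma)\big)^n.$$

The product is convenient because its first factor is affine in $f$ and the remaining factors are nonnegative. Inequality (3) therefore splits it into three terms. In one, the first factor no longer depends on $f$. The other two involve classes of smaller dimension and carry the coefficient $2\lambda$. If $V(d,n)$ denotes the worst case of the left-hand side over classes of dimension at most $d$, the proof amounts to the recurrence

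$$V(d,n)\le(1+\lambda\alpha)\,V(d,n-1)+4\lambda\,V(d-1,n-1),$$

which the stated bound satisfies with equality.

## 6 Sequential Uniform Convergence

Markov's inequality, applied to Theorem 3, gives the following estimate.

**Lemma 4.** *Suppose $\mathrm{fat}_\alpha(\mathcal F)=d<\infty$. Let $0<\gamma\le4$ and $\eta>0$. For every adapted process and every $n\ge1$,*

$$\mathbb P\Big(\sup_{f\in\mathcal F}|\mathbb M_n(f)|>\alpha+\gamma+\eta\Big)\le2\Big(\frac4\gamma\Big)^de^{-n\eta^2/16}.$$

**Proof of Theorem 1.** $2\Rightarrow1$. We may assume $\delta\le2$. Lemma 4 with $\alpha=\gamma=\delta/4$ and $\eta=\delta/2$ gives (2). The right-hand side of (2) is summable in $n$ and does not depend on the process. Summing over $n\ge n'$ proves (1).

$1\Rightarrow3$. Put $m_n=\sup_{\mathbb P}\mathbb E\sup_f|\mathbb M_n(f)|$. For every $\delta>0$,

$$m_n\le\delta+2\sup_{\mathbb P}\mathbb P\big(\sup_f|\mathbb M_n(f)|>\delta\big),$$

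so (1) implies $m_n\to0$. Fix a point $z_0$ and a tree $\mathbf z$ of depth $n$, and let $\mathcal A_t=\sigma(\epsilon_1,\dots,\epsilon_t)$ for independent uniform signs. Set $Z_t=\mathbf z_t(\epsilon)$ if $t\le n$ and $\epsilon_t=-1$, and set $Z_t=z_0$ otherwise. Then $D_t(f)=\frac12\epsilon_t\big(f(\mathbf z_t(\epsilon))-f(z_0)\big)$ for $t\le n$, whence

$$\frac1n\sum_{t=1}^n\epsilon_tf(\mathbf z_t(\epsilon))=2\,\mathbb M_n(f)+\frac{f(z_0)}n\sum_{t=1}^n\epsilon_t.\tag{4}$$

Since $\mathbb E|\sum_t\epsilon_t|\le\sqrt n$, it follows that $0\le\mathfrak R_n(\mathcal F)\le2m_n+n^{-1/2}\to0$.

$3\Rightarrow2$. Suppose $\mathrm{fat}_\alpha(\mathcal F)=\infty$. For every $n$, truncating a deep shattered tree gives an $\alpha$-shattered tree $\mathbf z$ of depth $n$, with some witness $\mathbf s$. As $\mathbb E[\epsilon_t\mathbf s_t(\epsilon)]=0$,

$$\mathfrak R_n(\mathcal F)\ge\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{t=1}^n\epsilon_t\big(f(\mathbf z_t(\epsilon))-\mathbf s_t(\epsilon)\big)\ge\frac\alpha2.$$

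Hence $\mathfrak R_n(\mathcal F)$ does not tend to zero. □

Lemma 4 loses nothing in scale: finite dimension at scale $\alpha$ gives asymptotic error at most $\alpha$. To see that this cannot be lowered, take $0<\beta<\alpha\le1$ and the class $\{\beta\mathbf 1_A:A\subset\mathbb N\text{ finite}\}$, which has $\mathrm{fat}_\alpha=0$. For an i.i.d. uniform sample from $\{1,\dots,N\}$, choosing $A$ to be the sample gives deviation at least $\beta(1-n/N)$, and $N$ is arbitrary. Optimal-scale results for i.i.d. data, in terms of the classical dimension, were obtained in [1, 4].

The last lemma is not used above. It shows that Theorem 1 is unaffected by other common readings of Definition 1.

**Lemma 5.** *(i) If $\mathcal Z$ is a Borel subset of a Polish space, or if $\mathcal F$ is countable, then Theorem 3, and hence Lemma 4 and Theorem 1, hold for arbitrary filtrations.*

*(ii) Theorem 1 also holds if Definition 1 is restricted to natural filtrations $\mathcal A_t=\sigma(Z_1,\dots,Z_t)$.*

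## A Proofs

For measurability we use the projection theorem [7, Section 8.4]: if $S$ is a measurable space and $\mathcal Y$ is standard Borel, the projection onto $S$ of a measurable subset of $S\times\mathcal Y$ is universally measurable. Thus the suprema that we integrate are universally measurable, and Fubini's theorem applies to them after completion. Each subclass $\mathcal F^\pm(z)$ is indexed by a Borel subset of $\mathcal Y$, so it is again image admissible Suslin. The functions $u$ and $\ell$ are never integrated and need not be measurable.

**Proof of Lemma 2.** Call $G\subseteq\mathcal F$ *full* if it is finite and $\mathrm{fat}_\alpha(G)=d$. Shattering a tree takes only one function per path, so every subclass of dimension $d$ contains a full set. Define

$$u(z)=\sup_{G\text{ full}}\ \min_{f\in G}f(z),\qquad\ell(z)=\inf_{H\text{ full}}\ \max_{f\in H}f(z).$$

By these definitions, neither $\mathcal F^+(z)$ nor $\mathcal F^-(z)$ contains a full set. Both therefore have dimension at most $d-1$.

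If $u(z)-\ell(z)>\alpha$, there are full sets $G,H$ and a number $s$ such that $f(z)\ge s+\alpha/2$ on $G$ and $f(z)\le s-\alpha/2$ on $H$. Place $z$ at a root, with witness $s$. Attach a depth-$d$ tree shattered by $G$ on the right and one shattered by $H$ on the left, each with its witness. The resulting tree has depth $d+1$ and is $\alpha$-shattered by $\mathcal F$, a contradiction. □

**Proof of Theorem 3.** Put $K=4/\gamma\ge1$ and $\rho=1+\lambda(\alpha+\gamma)$. We use induction on $n$, for all classes and processes at once. For $n=0$ the claim is $1\le K^d$.

Let $n\ge1$. By conditioning on $\xi_0$, we may assume that it is constant. Let $\nu$ be the law of $\xi_1$, write $\mathbb E_x$ for expectation given $\xi_1=x$, and set

$$X_f=\prod_{t=2}^n\big(1+\lambda D_t(f)\big)\ge0.$$

Given $\xi_1=x$, the sequence $Z_2,Z_3,\dots$ is an adapted process with differences $D_2,D_3,\dots$. The induction hypothesis therefore gives

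$$\mathbb E_x\sup_{f\in\mathcal G}X_f\le K^{\mathrm{fat}_\alpha(\mathcal G)}\rho^{n-1}\tag{5}$$

for $\mathcal G=\mathcal F$ and for every $\mathcal G=\mathcal F^\pm(z)$, where an empty supremum is read as $0$.

Fix two values $x,x'$ of $\xi_1$, let $z,z'$ be the corresponding values of $Z_1$, and define

$$\Phi(x,x')=\mathbb E_x\sup_{f\in\mathcal F}\big(1+\lambda(f(z')-f(z))\big)X_f.$$

Note that $1+\lambda(u(z')-\ell(z))\ge1-2\lambda\ge0$. Using (3), and then (5) with Lemma 2, we get

$$\begin{aligned}
\Phi(x,x')&\le\big(1+\lambda(u(z')-\ell(z))\big)\,\mathbb E_x\sup_{f\in\mathcal F}X_f+2\lambda\,\mathbb E_x\sup_{f\in\mathcal F^+(z')}X_f+2\lambda\,\mathbb E_x\sup_{f\in\mathcal F^-(z)}X_f\\
&\le\big(1+\lambda(u(z')-\ell(z))\big)K^d\rho^{n-1}+4\lambda K^{d-1}\rho^{n-1}\\
&=\big(1+\lambda(u(z')-\ell(z)+\gamma)\big)K^d\rho^{n-1}.
\end{aligned}$$

Add the same inequality with $x$ and $x'$ exchanged. Since $u-\ell\le\alpha$ at both $z$ and $z'$,

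$$\Phi(x,x')+\Phi(x',x)\le2K^d\rho^n.$$

Finally, when $\xi_1=x$, the difference $D_1(f)$ is the average of $f(z')-f(z)$ over $x'\sim\nu$. Moving this average outside the supremum gives

$$\mathbb E\sup_{f\in\mathcal F}\big(1+\lambda D_1(f)\big)X_f\le\iint\Phi(x,x')\,d\nu(x)\,d\nu(x')\le K^d\rho^n,$$

where the last step uses the symmetry of $\nu\otimes\nu$. □

**Proof of Lemma 4.** We may assume $\eta\le2$, since otherwise the event is empty. Take $\lambda=\eta/8$, so that $|\lambda D_t(f)|\le1/2$. The inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, yields

$$\prod_{t=1}^n\big(1+\lambda D_t(f)\big)\ge\exp\big(n\lambda\,\mathbb M_n(f)-4n\lambda^2\big).$$

If $\mathbb M_n(f)>\alpha+\gamma+\eta$, the right-hand side exceeds

$$e^{n\lambda(\alpha+\gamma)}e^{n\eta^2/16}\ge\big(1+\lambda(\alpha+\gamma)\big)^ne^{n\eta^2/16}.$$

By Theorem 3 and Markov's inequality, the probability that this happens for some $f\in\mathcal F$ is at most $(4/\gamma)^de^{-n\eta^2/16}$. The same bound for $-\mathcal F$ controls the other tail. □

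**Proof of Lemma 5.** (i) Suppose first that $\mathcal Z$ is a Borel subset of a Polish space. Then $Z_t$ has a regular conditional law $\mu_t$ given $\mathcal A_{t-1}$, and $D_t(f)=\int f\,d\mu_t-f(Z_t)$. Set $\xi_0=\mu_1$ and $\xi_t=(Z_t,\mu_{t+1})$. These variables lie in standard Borel spaces, so their joint law is given by transition kernels. The $\sigma$-algebra $\sigma(\xi_0,\dots,\xi_{t-1})$ is contained in $\mathcal A_{t-1}$ and makes $\mu_t$ measurable. By the tower property, the conditional law of $Z_t$ given this $\sigma$-algebra is still $\mu_t$. Outside one null set, all the $D_t(f)$ are thus unchanged, and Theorem 3 applies.

Now let $\mathcal F$ be countable and $\mathcal Z$ arbitrary. By monotone convergence it suffices to prove Theorem 3 for finite $\mathcal F$. Put $\varphi(z)=(f(z))_{f\in\mathcal F}$, and call $\{(f,g):v_f-v_g\ge\alpha\}$ the *pattern* of a vector $v\in[-1,1]^{\mathcal F}$. Let $\widetilde{\mathcal Z}$ consist of the vectors that share a pattern with some $\varphi(z)$. This set is Borel, because there are finitely many patterns.

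A tree is $\alpha$-shattered exactly when functions can be assigned to its paths so that $f(z)-g(z)\ge\alpha$ whenever the path of $f$ turns right and the path of $g$ turns left at a common node labeled $z$. This condition depends only on patterns. Hence the coordinate functions on $\widetilde{\mathcal Z}$ have dimension $\mathrm{fat}_\alpha(\mathcal F)$, and the first case applies to the process $\varphi(Z_t)$.

(ii) Only $1\Rightarrow3$ needs attention, because $Z_t$ does not reveal $\epsilon_t$ at a node labeled $z_0$. Take two independent sequences $\sigma,\tau$ of independent uniform signs. Recursively set $\epsilon_t=\sigma_t$ if $\mathbf z_t(\epsilon)=z_0$, and $\epsilon_t=\tau_t$ otherwise. Then $\epsilon$ is still uniform. Define $Z_t$ as in the proof of Theorem 1 and condition on $\sigma$. Now $Z_1,\dots,Z_t$ determine $\epsilon_1,\dots,\epsilon_t$. The formula for $D_t(f)$ holds in the natural filtration, with both sides zero at nodes labeled $z_0$, and so (4) holds as well. Taking suprema and expectations, and then averaging over $\sigma$, gives $\mathfrak R_n(\mathcal F)\le2m_n+n^{-1/2}$ with $m_n$ computed over natural filtrations only. □

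## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44:615–631, 1997.

[3] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021. arXiv:2101.09054.

[4] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[5] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[6] A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. In *COLT*, 2021. arXiv:2102.01729.

[7] D. L. Cohn. *Measure Theory*. Birkhäuser, 2nd edition, 2013.

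[8] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[9] Z. Liu, I. Attias, and D. M. Roy. Sequential probability assignment with contexts: Minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. arXiv:2410.03849, 2024.

[10] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Random averages, combinatorial parameters, and learnability. In *Advances in Neural Information Processing Systems 23*, pages 1984–1992, 2010.

[11] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015. Statement numbers refer to the manuscript of September 19, 2013.

[12] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[13] S. Shao and D. Tao. A sharp dynamic Haussler lemma. arXiv:2610.29898, 2026.

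[14] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

[15] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.
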